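\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Optimal linear convergence rates of projection methods\\ on non-polyhedral convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a smooth strongly convex function over the intersection of $m$ closed convex sets in $\R^n$. The sets are accessed through individual projections, and only Slater's condition is assumed. In this generality Dykstra's algorithm need not converge linearly. We determine the best linear rate that any deterministic method can have, up to a factor $\log^2 n$ in the exponent: asymptotically, about $n\min\{m,n\}$ projections are necessary and sufficient for each digit of accuracy. The main result is the lower bound. It puts no restriction on memory or computation, and it holds at every iteration on a single best approximation problem with a well-conditioned Slater ball. The same proof shows that minimizing a sum of $m$ convex functions in dimension $d$ to high accuracy $\epsilon$ takes $md\log(1/\epsilon)$ deterministic oracle calls up to logarithmic factors in $m$ and $d$, even with proximal steps in arbitrary metrics and derivatives of all orders. Thus no deterministic splitting method is substantially better in the worst case than a cutting plane method that reads every component at every step. We also prove that randomized methods need $\Omega(n/\log n)$ projections per digit already for two sets, which is optimal up to the logarithm.
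\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\; g(x)\quad\text{s.t.}\quad x\in X:=\bigcap_{i=1}^m X_i,
\end{equation}
where $g$ is smooth and strongly convex. The sets $X_i$ are closed and convex, and they are known only through their projection operators. The basic case is the best approximation problem for a point $v$:
\begin{equation}\label{eq:bap}
\min_{x\in\R^n}\; \tfrac12\norm{x-v}^2\quad\text{s.t.}\quad x\in\bigcap_{i=1}^m X_i.
\end{equation}
Its counterpart for functions is the evaluation of the proximal operator of an average:
\begin{equation}\label{eq:sum}
\min_{x\in\R^d}\; \tfrac12\norm{x}^2+\frac1m\sum_{i=1}^m f_i(x).
\end{equation}

The standard method for \eqref{eq:bap} is Dykstra's algorithm \cite{BoyDyk}, which converges linearly on polyhedral sets \cite{DeuHun}. Necoara and Fercoq \cite{NecFer} stated that its random variant, and dual coordinate descent for \eqref{eq:main}, converge linearly under Slater's condition alone. They later withdrew this statement and gave a counterexample \cite{NecFerErr}. Wang and Pong \cite{WanPon} obtained linear convergence under additional assumptions on the sets and on the point $v$. All these results concern particular algorithms. They leave open the question that motivated them: \emph{which linear rate does Slater's condition permit, if one may use any method based on individual projections?}

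When a convex problem is given by a single separation or subgradient oracle, the answer is classical. Accuracy $\epsilon$ costs $\Theta(n\log(1/\epsilon))$ calls, and the center of gravity method is optimal \cite{NemYud}. A hyperplane separating a point from $X$ costs $m$ projections, so \eqref{eq:main} can be solved with $O(mn)$ projections per digit. There are two reasons to expect much better. A projection is far more informative than a separating hyperplane: for $m=1$ it solves \eqref{eq:bap} in one call. It also seems wasteful to visit all the sets in order to produce one cut.

The known lower bounds exclude neither improvement. Woodworth and Srebro \cite{WooSre} found the dimension-free complexity of finite sums with proximal oracles. Their instances have dimension at least of the order of the number of calls, so they cannot give more than $\Omega(m+n)$ calls in $\R^n$. Constructions based on nearly orthogonal random vectors \cite{BubJia,CarJam} tolerate many more calls, but they force at most about $\sqrt n$ rounds of queries. The bounds of \cite{ArjSha} hold in fixed dimension for a restricted class of linear iterations. On the algorithmic side, the method of Dong et al.\ \cite{DonJia} saves calls when each $f_i$ depends on few coordinates, but for general functions its bound is again about $md\log(1/\epsilon)$.

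We show that for deterministic methods the factors $m$, $n$ and $\log(1/\epsilon)$ do multiply. Let $\bar m=\min\{m,n\}$, let $x^*$ be the solution and let $x^k$ be the output after $k$ projections. Our contributions are the following.

\begin{enumerate}
\item[$(i)$] For every deterministic method there is a problem \eqref{eq:bap}, in which $X$ contains a unit ball centered at distance $4$ from $v$, such that
\[
\norm{x^k-x^*}\ \ge\ n^{-C}\exp\Big(-\frac{Ck\log^2 n}{n\bar m}\Big)\qquad\forall k\ge1
\]
(Theorem \ref{th:bap}). Conversely, one deterministic method satisfies $\norm{x^k-x^*}\le\exp(-k/(63n\bar m))$ for all large $k$ on every problem \eqref{eq:main} with Slater's condition (Theorem \ref{th:upper}).

\item[$(ii)$] For $m$ up to exponential in $d$, the deterministic high-accuracy complexity of \eqref{eq:sum} is $md\log(1/\epsilon)$, up to a factor $\log d\,\log(md)$ (Theorem \ref{th:sum}). One call may minimize $f_i$ exactly together with any strongly convex function chosen by the method. For sets, in the same range of $m$, accuracy $1/n$ already needs $\Omega(mn/\log n)$ projections (Theorem \ref{th:poly}). This holds even for linear subspaces, where $m+n$ projections suffice with randomization.

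\item[$(iii)$] For every randomized method there are two sets, with the same Slater ball as in $(i)$, on which its linear rate is almost surely no better than $\exp(-C\log n/n)$ per projection (Theorem \ref{th:rand}). Hence no method has a dimension-free linear rate under Slater's condition.
\end{enumerate}

The proofs use a chain of constraints that is disclosed one link at a time. As in \cite{WooSre}, the next link is given to components that the method has not yet revisited. In that construction each link must be orthogonal to all earlier queries, which becomes impossible after $n$ calls. Our main new step is to split a link into $O(\log n)$ pieces and give them to suitable sets, so that each piece only has to be orthogonal to the history of \emph{its own} set. The second step nests such a hard problem around the solution of the previous one. Rescaling a resisting oracle is an idea from \cite{NemYud}; here it has to be done around a primal-dual solution and without changing any projection already reported. The upper bound in $(i)$ is a short consequence of the center of gravity method and is not meant for practical use. We do not close the logarithmic gaps, and we do not determine the optimal randomized rate when $m$ grows with $n$.

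\medskip
\noindent\textit{Notation.} We write $[m]=\{1,\dots,m\}$, $B(z;\rho)$ for a closed Euclidean ball, ${\cal N}_X(x)$ for a normal cone and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line. In all lower bounds the dimension is assumed to exceed an absolute constant.

\section{Preliminaries}

After scaling, we take $g$ to be $1$-strongly convex. Slater's condition means that some point of $X$ lies in the relative interior of each non-polyhedral $X_i$. It implies bounded linear regularity, and that property implies the existence of multipliers \cite{BauBorLi}:
\begin{equation}\label{eq:kkt}
-\nabla g(x^*)=\sum_{i=1}^m y_i^*,\qquad y_i^*\in{\cal N}_{X_i}(x^*).
\end{equation}
Our upper bound uses only \eqref{eq:kkt}.

\begin{definition}[Projection method]
A deterministic projection method knows $g$, $m$ and $n$. At step $k\ge1$ it chooses an index $i$ and a point, receives the projection of this point onto $X_i$, and outputs a point $x^k$. Each choice is an arbitrary function of the answers received so far. In a randomized method the choices are measurable functions of the answers and of a random seed.
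\end{definition}

Methods for \eqref{eq:sum} are defined in the same way, with the following class of oracles.

\begin{definition}[Local oracle]
An oracle for convex functions on $\R^d$ is \emph{local} if, for each function $f$ and each query, there is a \emph{base point} $p\in\R^d$ such that every convex function equal to $f$ on a neighborhood of $p$ gives the same answer to this query.
\end{definition}

The base point may depend on $f$. For example, the oracle that returns the value, the subdifferential and all existing derivatives of $f$ at a given point is local. So is the oracle that receives a proper closed strongly convex function $\omega$ and returns $p=\arg\min(f+\omega)$ together with the same data at $p$. Indeed, a local minimizer of a convex function is a global one. For the same reason, projection onto an epigraph is local.

We use three known facts.
\begin{enumerate}
\item[(F1)] If $u$ is uniform on the unit sphere of $\R^d$ and $\norm{w}\le1$, then $\Pr[\ip{u}{w}\ge\alpha]\le e^{-d\alpha^2/2}$ for $0<\alpha<1$ \cite[Lemma 2.2]{Bal}.
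\item[(F2)] Let $U$ be Haar distributed on $SO(N)$ with $N$ even. The expected number of its eigenangles in $[0,\vartheta]$ is at most $N\vartheta/\pi$. Indeed, their intensity on $[0,\pi]$ is $\pi^{-1}(1+2\sum_{1\le j<N/2}\cos^2 j\vartheta)$ \cite[Chapter 3]{Mec}.
\item[(F3)] If $F$ is convex and $|F|\le H$ on a ball of $\R^n$, the center of gravity method finds, after $t$ evaluations of $F$ and of a subgradient, a point whose value is within $2H(1-1/e)^{t/n}$ of the minimum over the ball \cite[Theorem 2.1]{Bub}.
\end{enumerate}

To treat \eqref{eq:bap} and \eqref{eq:sum} together, we consider for $f=(f_1,\dots,f_m)$ and $m\ge2$ the problem
\begin{equation}\label{eq:G}
\min_{x\in\R^d}\; G_f(x):=\tfrac12\norm{x}^2+\varphi\big(f_1(x),\dots,f_m(x)\big).
\end{equation}
Throughout, $\varphi:\R^m\to\R$ is convex and nondecreasing in each argument, $\nabla\varphi$ is $1$-Lipschitz, and $\nabla\varphi(0)=\mathbf 1/m$. Taking the average for $\varphi$ gives \eqref{eq:sum}. The next lemma gives \eqref{eq:bap}.

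\begin{lemma}\label{lem:embed}
Let $f_i:\R^d\to\R$ be convex with $f_i\le1$ on $B(0;1)$, and define
\begin{equation}\label{eq:sets}
X_i=\big\{(x,\tau_0,\dots,\tau_m)\in\R^{d+m+1}:\ \tau_0+\tau_i\ge 1+1/m+f_i(x)\big\}.
\end{equation}
Then $\bigcap_iX_i$ contains the unit ball centered at $x=0$, $\tau=(4,0,\dots,0)$. The $x$-part of the projection of the origin onto $\bigcap_iX_i$ solves \eqref{eq:G}, for a function $\varphi$ that depends only on $m$. Projection onto $X_i$ is a local oracle for $f_i$, whose base point is the $x$-part of the answer.
\end{lemma}

\begin{proof}
On that ball $\tau_0+\tau_i\ge4-\sqrt2>5/2$, which proves the first claim. Minimizing over $\tau$ gives \eqref{eq:G} with
\begin{align*}
\varphi(\beta)&=\min\big\{\tfrac12\norm{\tau}^2:\ \tau_0+\tau_i\ge1+1/m+\beta_i\ \ \forall i\big\}\\
&=\max_{\lambda\ge0}\ \ip{\lambda}{\beta+(1+1/m)\mathbf 1}-\tfrac12\norm{\lambda}^2-\tfrac12\ip{\mathbf 1}{\lambda}^2.
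\end{align*}
The maximand is $1$-strongly concave. Hence $\nabla\varphi(\beta)$ equals the maximizer, is nonnegative and is $1$-Lipschitz. For $\beta=0$ the maximizer is $\mathbf 1/m$. The last claim holds because a locally nearest point of a convex set is the nearest point.
\end{proof}

\section{Hard problems and their properties}

We first construct a problem that resists about $md/\log d$ calls at an accuracy polynomial in $1/d$. Then we show how to nest infinitely many such problems.

\subsection{Splitting a constraint among many sets}

In the next lemma, $Q_i$ will be the span of the base points of the $i$th oracle. Together these subspaces may span $\R^d$ many times over. The point is that the dimension of the exceptional subspace $V$ does not depend on $m$.

\begin{lemma}\label{lem:split}
Let $V_0,Q_1,\dots,Q_m$ be subspaces of $\R^d$ with $\frac1m\sum_i\dim Q_i\le k$, and let $r\ge1$ be an integer. There is a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+16kr$ and the following property. For every unit vector $u\perp V$ and every $J\subseteq[m]$ with $|J|\ge m/4$, there are indices $i_1,\dots,i_r\in J$, not necessarily distinct, and vectors $a_1,\dots,a_r$ such that
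\[
a_j\perp Q_{i_j}+V_0,\qquad\norm{a_j}\le1,\qquad\Big\|u-\sum_{j=1}^ra_j\Big\|\le2^{-r}.
\]
\end{lemma}

\begin{proof}
We define $V_0\subseteq V_1\subseteq\dots\subseteq V_r=:V$. Given $V_l$, let $P_{il}$ be the orthogonal projector onto $(Q_i+V_l)\cap V_l^\perp$. Its rank is at most $\dim Q_i$, so $\bar P_l=\frac1m\sum_iP_{il}$ has trace at most $k$. Let $V_{l+1}$ be the sum of $V_l$ and of the eigenspaces of $\bar P_l$ with eigenvalues larger than $1/16$. This adds at most $16k$ dimensions.

If $w\perp V_{l+1}$, then
\[
\frac1{|J|}\sum_{i\in J}\norm{P_{il}w}^2\le4\ip{w}{\bar P_lw}\le\tfrac14\norm{w}^2.
\]
So for some $i\in J$ the vector $w'=P_{il}w$ has norm at most $\norm{w}/2$. Moreover $w'\perp V_l$, while $a=w-w'$ is orthogonal to $Q_i+V_l$ and has norm at most $\norm{w}$. Start from $w=u$ and apply this step for $l=r-1,\dots,0$, replacing $w$ by $w'$ each time.
\end{proof}

Fix a unit vector $v\in\R^d$ and set
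\begin{equation}\label{eq:par}
r=\lceil2\log_2d\rceil,\qquad T=\Big\lfloor\frac d{24r}\Big\rfloor,\qquad\delta=\frac1{16T},\qquad K=(T-1)\lfloor m/2\rfloor.
\end{equation}
Note that $\delta\ge1/d$ and $K\ge cmd/\log d$. Consider the following game. An adversary maintains finite sets ${\cal A}_1,\dots,{\cal A}_m\subset\R^d$, initially equal to $\{0\}$, and we write
\[
\nu_i(\xi)=\max_{a\in{\cal A}_i}|\ip{a}{\xi}|,\qquad\nu=\max_i\nu_i.
\]
A player, who sees these sets, makes $K$ moves. A move consists of an index $i$, a \emph{base point} and an \emph{output point}. After each move the adversary may add vectors of norm at most $2$ to the sets. The only rule is that a vector added to ${\cal A}_i$ must be orthogonal to all base points played so far with index $i$.

\begin{lemma}\label{lem:game}
Let $2\le m\le e^{d/32}$. The adversary can ensure that, at the end of the game, some $\bar\xi\in B(0;1)$ has the following properties:
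\begin{enumerate}
\item[(a)] $\nu(\bar\xi)=0$;
\item[(b)] $\ip{v-\bar\xi}{\xi-\bar\xi}\le d\,\nu(\xi)+\frac\delta8\norm{\xi-\bar\xi}$ for all $\xi\in\R^d$;
\item[(c)] every base point and every output point is at distance at least $8\delta$ from $\bar\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the game into rounds $t=1,\dots,T-1$ of $\lfloor m/2\rfloor$ moves each. For $t\le T$, let $Q_i^t$ be the span of the base points played with index $i$ in the first $t-1$ rounds. The average dimension of these subspaces is at most $(t-1)/2$. The adversary constructs orthonormal vectors $u_1=v,u_2,\dots,u_T$. Let $V^t$ be the subspace given by Lemma \ref{lem:split} for the $Q_i^t$, with $k=(t-1)/2$ and $V_0=\Span\{u_1,\dots,u_{t-1}\}$. The vector $u_t$ is chosen as soon as $t-1$ rounds are complete, and it satisfies $u_t\perp V^t$. This holds for $t=1$ since $V^1=\{0\}$.

At the end of round $t$, let $J$ consist of the indices that were not played in this round and satisfy $\dim Q_i^t\le2T$. The first requirement excludes at most $m/2$ indices and the second at most $m/4$. So $|J|\ge m/4$, and $Q_i^{t+1}=Q_i^t$ for $i\in J$. Lemma \ref{lem:split} applied to $u_t$ gives indices $i_1,\dots,i_r\in J$ and vectors $a_{t1},\dots,a_{tr}$. The adversary chooses a unit vector $u_{t+1}$ orthogonal to
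\begin{equation}\label{eq:avoid}
V^{t+1}+\Span\{a_{sj}:\ s\le t,\ j\le r\}+Q_{i_1}^t+\dots+Q_{i_r}^t.
\end{equation}
This is possible because the dimension of \eqref{eq:avoid} is at most $(T+8Tr)+Tr+2Tr\le d/2$. For each $j$ it then adds to ${\cal A}_{i_j}$ the vector
\[
\tilde a_{tj}=a_{tj}-\ip{a_{tj}}{u_t}u_{t+1}.
\]
This vector has norm at most $2$ and is orthogonal to $Q_{i_j}^{t+1}$, so the rule is respected.

Put $\bar\xi=\frac1T\sum_{t=1}^Tu_t$. The vector $a_{tj}$ is orthogonal to $u_s$ for $s<t$ by Lemma \ref{lem:split}, and for $s>t$ by \eqref{eq:avoid}. Hence $\ip{\tilde a_{tj}}{\bar\xi}=0$, which is (a).

For (b), let $w_t=u_t-\sum_ja_{tj}$, so that $\norm{w_t}\le2^{-r}$. We have the two identities
\[
u_t-u_{t+1}=\sum_{j=1}^r\tilde a_{tj}+w_t-\ip{w_t}{u_t}u_{t+1},\qquad
v-\bar\xi=\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)(u_t-u_{t+1}).
\]
With (a) they give $\ip{v-\bar\xi}{\xi-\bar\xi}\le Tr\,\nu(\xi)+2T2^{-r}\norm{\xi-\bar\xi}$. This implies (b), since $Tr\le d$ and $2^r\ge d^2\ge256T^2$.

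For (c), recall that $u_T$ is chosen after the last move, from the unit sphere of a subspace of dimension at least $d/2$. For a given point $p$, the inequality $\norm{\bar\xi-p}<8\delta=1/(2T)$ confines $u_T$ to a ball of radius $1/2$. Any two unit vectors in such a ball have inner product at least $1/2$. By (F1), the point $p$ therefore excludes at most a fraction $e^{-d/16}$ of the sphere. There are $2K\le mT<e^{d/16}$ points, so some choice of $u_T$ satisfies (c).
\end{proof}

\subsection{Nesting hard problems}\label{sec:nest}

In this subsection $\delta\in(0,1/2]$ and $\Lambda\ge1$ are arbitrary.

\begin{definition}[Admissible and centered families]
A family $h=(h_1,\dots,h_m)$ of convex functions on $\R^d$ is \emph{admissible} if each $h_i$ is nonnegative and $\Lambda$-Lipschitz, and $h_i(0)\le\Lambda$. It is \emph{centered at} $\bar\xi\in B(0;1)$ if, in addition, each $h_i$ is $1$-strongly convex on $B(0;2)$ and
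\begin{equation}\label{eq:center}
\frac1m\sum_{i=1}^m\lambda_i\big(h_i(\xi)-h_i(\bar\xi)\big)\ge\frac{\delta^2}8\qquad\text{whenever }\norm{\xi-\bar\xi}=\delta,\ \ \lambda\in[\tfrac12,2]^m.
\end{equation}
\end{definition}

The construction takes the tangent planes of the current functions at a primal-dual solution, raises them slightly, and places a small copy of a new family on top of them. Strong convexity keeps the change local. The optimality conditions make the tangent planes almost cancel, so the new family decides where the solution lies. Set
\[
\theta=\frac{\delta^2}{100m^2\Lambda},\qquad\kappa_s=\theta^{s+1},\qquad\rho_s=\theta^{s+2}\qquad(s\ge0).
\]
The data of \emph{stage} $s$ are convex functions $f_i^s$, affine functions $\ell_i^s$ with gradients $y_i^s$, a point $z^s$ and a closed set $D_s$. At stage $0$ the functions and the point are zero, and $D_0=\R^d$. We call $\xi=(x-z^s)/\rho_s$ the \emph{local coordinate} of $x$ at stage $s$. For admissible $h$ we put
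\[
q_i^s[h](x)=\ell_i^s(x)+\kappa_s\rho_s\,h_i(\xi),\qquad f_i^s[h]=\max\{f_i^s,\ q_i^s[h]\}.
\]
To pass to the next stage, choose any family $h^s$ centered at some $\bar\xi^s$. Let $f^{s+1}=f^s[h^s]$ and let $z^{s+1}$ be the minimizer of $G_{f^{s+1}}$. By the optimality conditions, there are $y_i^{s+1}\in\partial f_i^{s+1}(z^{s+1})$ with
\begin{equation}\label{eq:opt}
z^{s+1}+\sum_{i=1}^m\partial_i\varphi\big(f^{s+1}(z^{s+1})\big)\,y_i^{s+1}=0.
\end{equation}
We take the tuple of least norm, and we define
\[
\ell_i^{s+1}(x)=f_i^{s+1}(z^{s+1})+\ip{y_i^{s+1}}{x-z^{s+1}}+\tfrac14\kappa_s\rho_s\delta^2,\qquad D_{s+1}=B(z^{s+1};\delta\rho_s).
\]

\begin{lemma}\label{lem:nest}
For any choice of the centered families and all $s\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $B(z^s;5\rho_s)\subseteq D_s$. For every admissible $h$ we have $f_i^s[h]=q_i^s[h]$ on $B(z^s;5\rho_s)$, and $f_i^s[h]=f_i^s$ outside $D_s$.
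\item[(b)] $D_{s+1}\subseteq B(z^s+\rho_s\bar\xi^s;2\delta\rho_s)\subseteq B(z^s;2\rho_s)$.
\item[(c)] The limits $f_i=\lim_sf_i^s$ are convex and $1$-Lipschitz, with $0\le f_i\le1$ on $B(0;1)$. Moreover $f_i=f_i^s$ outside $D_s$, and the minimizer $x^*$ of $G_f$ belongs to $D_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction, together with the estimates
\begin{equation}\label{eq:inv}
\max\{\norm{y_i^s},|\ell_i^s(z^s)|\}\le\Lambda\sum_{j<s}\kappa_j\le2\Lambda\theta,\qquad
\Big\|z^s+\sum_i\partial_i\varphi\big(\ell^s(z^s)\big)y_i^s\Big\|\le\rho_s.
\end{equation}
For $s=0$, both (a) and \eqref{eq:inv} are immediate. Assume them at stage $s$. We drop the index $s$, mark stage $s+1$ by a superscript $+$, and write $q_i=q_i^s[h^s]$ and $\eta=\kappa\rho\delta^2/4$. By (a), $f_i^+=q_i$ where $\norm{\xi}\le5$.

\emph{The new minimizer.} Let $\lambda_i=m\,\partial_i\varphi(\ell(z))$. By \eqref{eq:inv}, $|\lambda_i-1|\le2m^{3/2}\Lambda\theta\le1/2$. For $\norm{\xi}\le2$ we have $0\le h_i(\xi)\le3\Lambda$, and therefore
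\begin{equation}\label{eq:small}
|q_i(z+\rho\xi)-\ell_i(z)|\le7\Lambda\theta\rho\le\rho/m.
\end{equation}
Expanding $\varphi$ at $\ell(z)$ gives, for such $\xi$,
\[
G_{f^+}(z+\rho\xi)=\tfrac12\norm{z}^2+\varphi(\ell(z))+\frac{\kappa\rho}m\sum_i\lambda_ih_i(\xi)+E(\xi),\qquad|E(\xi)|\le5\rho^2.
\]
Here $E$ collects three terms. The linear term is at most $2\rho^2$ in absolute value by \eqref{eq:inv}. The term $\rho^2\norm{\xi}^2/2$ is at most $2\rho^2$. The Taylor remainder of $\varphi$ is at most $\rho^2$ by \eqref{eq:small}. By \eqref{eq:center}, the values on the sphere $\norm{\xi-\bar\xi}=\delta$ exceed the value at $\bar\xi$ by at least $\kappa\rho(\delta^2/8-10\theta)>0$. Convexity yields $\norm{z^+-z-\rho\bar\xi}<\delta\rho$, which proves (b).

\emph{The estimates \eqref{eq:inv}.} We have $\norm{y_i^+-y_i}\le\Lambda\kappa$. By \eqref{eq:small}, also $|\ell_i^+(z^+)-\ell_i(z)|\le\rho/m+\eta\le\Lambda\kappa$. This proves the first estimate at stage $s+1$. Next, $\ell^+(z^+)=f^+(z^+)+\eta\mathbf 1$, and this shift changes $\nabla\varphi$ by at most $m\eta$ in the $\ell_1$ norm. By \eqref{eq:opt}, the left side of the second estimate is at most $2\Lambda\theta m\eta\le\eta\le\rho^+$.

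\emph{Property (a).} The inclusion holds because $5\theta\le\delta$. Define
\[
\Delta_i(x)=q_i(x)-q_i(z^+)-\ip{y_i^+}{x-z^+}=q_i(x)-\ell_i^+(x)+\eta,
\]
and let $h'$ be admissible. On $B(z^+;5\rho^+)$ we have $\Delta_i(x)\le2\Lambda\kappa\norm{x-z^+}\le10\Lambda\theta\kappa\rho\le\eta$. Hence $f_i^+=q_i\le\ell_i^+\le q_i^+[h']$ on this ball, which is the first identity.

The function $q_i$ is $(\kappa/\rho)$-strongly convex on $B(z;2\rho)\supseteq D^+$. So $\Delta_i(x)\ge\frac12\kappa\delta\norm{x-z^+}$ on the boundary of $D^+$ and, by convexity, also outside $D^+$. For $x\notin D^+$ we obtain
\begin{align*}
q_i^+[h'](x)-\ell_i^+(x)+\eta&\le\Lambda\theta\kappa\big(\theta\rho+\norm{x-z^+}\big)+\eta\\
&\le\big(2\Lambda\theta+\delta/4\big)\kappa\norm{x-z^+}\le\Delta_i(x).
\end{align*}
Thus $q_i^+[h']\le q_i\le f_i^+$ outside $D^+$. This is the second identity, and the induction is complete.

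\emph{The limit.} Each $q_i^s[h^s]$ is $3\Lambda\theta$-Lipschitz, and its value at $z^s\in B(0;1)$ is at most $3\Lambda\theta$. Hence the $f_i^s$ increase, locally uniformly, to a convex $3\Lambda\theta$-Lipschitz function with $0\le f_i\le9\Lambda\theta\le1$ on $B(0;1)$. The sets $D_s$ decrease by (a) and (b), so $f_i=f_i^s$ outside $D_s$. The points $z^s$ converge to the common point of the $D_s$. Passing to the limit in $G_{f^s}(z^s)\le G_{f^s}(x)$ shows that this point minimizes $G_f$.
\end{proof}

In both applications of Lemma \ref{lem:nest} we use the convex $3$-Lipschitz function
\[
\psi(\xi)=\tfrac12\norm{\xi}^2\ \text{ if }\norm{\xi}\le3,\qquad\psi(\xi)=3\norm{\xi}-\tfrac92\ \text{ otherwise}.
\]

\section{Deterministic methods}

We can now prove the main lower bound, first for functions and then for sets.

\begin{theorem}\label{th:sum}
Let $2\le m\le e^{d/32}$, and fix $\varphi$ and a local oracle for each component. For every deterministic method there are convex $1$-Lipschitz functions $f_1,\dots,f_m$, with $0\le f_i\le1$ on $B(0;1)$, such that the solution $x^*$ of \eqref{eq:G} satisfies
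\[
\norm{x^k-x^*}\ \ge\ (md)^{-C}\exp\Big(-\frac{Ck\log d\,\log(md)}{md}\Big)\qquad\forall k\ge1.
\]
In particular, this holds for problem \eqref{eq:sum}.
\end{theorem}

\begin{proof}
Take $\delta$ and $K$ from \eqref{eq:par}, and let $\gamma=\delta^2/(8d)$ and $\Lambda=9md$. To any position of the game we associate the family
\begin{equation}\label{eq:h}
h_i(\xi)=\psi(\xi-v)+4md\,\big(\nu_i(\xi)-\gamma\big)_+.
\end{equation}
It is admissible, and each $h_i$ is $1$-strongly convex on $B(0;2)$. In the final position of Lemma \ref{lem:game} it is centered at $\bar\xi$. Indeed, for $\norm{\xi-\bar\xi}=\delta$, part (b) of that lemma gives
\[
\psi(\xi-v)-\psi(\bar\xi-v)=\frac{\delta^2}2-\ip{v-\bar\xi}{\xi-\bar\xi}\ge\frac{\delta^2}4-d\,\big(\nu(\xi)-\gamma\big)_+.
\]
So the terms with $\psi$ contribute at least $\delta^2/8-2d(\nu(\xi)-\gamma)_+$ to \eqref{eq:center}. The other terms vanish at $\bar\xi$ and contribute at least $2d(\nu(\xi)-\gamma)_+$.

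We construct the functions while running the method. Stage $s\ge0$ covers the calls $sK+1,\dots,(s+1)K$, and we start a new game for it. A call to component $i$ is answered with the function $f_i^s[h]$, where $h$ is given by \eqref{eq:h} for the current position. The index $i$, the base point of the call and the subsequent output, both in local coordinates, form the player's move. The adversary follows Lemma \ref{lem:game}. After $K$ moves we take the final family as $h^s$ and pass to stage $s+1$. Let $f$ be the limit from Lemma \ref{lem:nest}.

We check that all answers are correct for $f$. Consider a call to component $i$ in stage $s$, with base point $p$. Every vector $a$ added later to ${\cal A}_i$ in this stage is orthogonal to the local coordinate of $p$. Since $\gamma>0$, the term $(|\ip{a}{\xi}|-\gamma)_+$ vanishes near that point. So the function used for the answer equals $f_i^{s+1}$ near $p$. By Lemma \ref{lem:game}(c) and Lemma \ref{lem:nest}(b), $\dist(p,D_{s+1})\ge6\delta\rho_s$. Hence $f_i^{s+1}=f_i$ near $p$, and the answer is correct because the oracle is local.

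The run that we constructed is therefore the run of the method on $f$. The outputs of stage $s$ are also at distance at least $6\delta\rho_s$ from $D_{s+1}$, and this set contains $x^*$. Consequently $\norm{x^k-x^*}\ge\theta^{3+k/K}$ for all $k\ge1$. It remains to use $\theta\ge(md)^{-C}$ and $K\ge cmd/\log d$.
\end{proof}

\begin{remark}
For $1$-Lipschitz components the solution of \eqref{eq:sum} lies in $B(0;1)$. By (F3), $O(md\log(1/\epsilon))$ calls for values and subgradients give accuracy $\epsilon$. Theorem \ref{th:sum} shows that
\[
\Omega\Big(\frac{md\log(1/\epsilon)}{\log d\,\log(md)}\Big)
\]
calls are necessary for every $\epsilon\le(md)^{-C}$, with any local oracle. By strong convexity, the same bounds hold for the error in objective value. They cover all deterministic proximal, incremental, bundle and alternating direction methods, with any choice of preconditioners.
\end{remark}

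\begin{theorem}\label{th:bap}
Let $m\ge2$ and $\bar m=\min\{m,n\}$. For every deterministic projection method there are closed convex sets $X_1,\dots,X_m\subseteq\R^n$, whose intersection contains a unit ball centered at distance $4$ from $v=0$, such that the solution $x^*$ of \eqref{eq:bap} satisfies
\[
\norm{x^k-x^*}\ \ge\ n^{-C}\exp\Big(-\frac{Ck\log^2n}{n\bar m}\Big)\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
Let $m'=\min\{m,\lfloor n/2\rfloor-1\}$ and $d=n-m'-1$. Then $\bar m/3\le m'\le d$ and $d\ge n/2$. Use the sets \eqref{eq:sets}, with $m'$ in place of $m$, and let the remaining sets be $\R^n$. A call to one of the latter can be replaced by a call whose answer is ignored. By Lemma \ref{lem:embed}, the $x$-parts of the outputs define a method with local oracles for \eqref{eq:G}. The result follows from Theorem \ref{th:sum}.
\end{proof}

For $m>n$ the asymptotic rate no longer deteriorates with $m$, but the time needed to reach a moderate accuracy still does. A single game shows this.

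\begin{theorem}\label{th:poly}
Let $2\le m\le e^{n/32}$ and $\norm{v}=1$. For every deterministic projection method there are polyhedra $X_1,\dots,X_m\supseteq B(0;n^{-3}/16)$ such that the solution $x^*$ of \eqref{eq:bap} satisfies
\[
\norm{x^k-x^*}\ge7/n\qquad\forall k\le cmn/\log n.
\]
The same conclusion holds for a suitable family of $m$ linear subspaces.
\end{theorem}

\begin{proof}
Let $d=n$ and $X_i=\{x:\nu_i(x)\le\gamma\}$, with $\gamma=n^{-3}/8$ for polyhedra and $\gamma=0$ for subspaces. Play the game by answering each call with the projection onto the current $X_i$, and use this answer as the base point. Later versions of $X_i$ are smaller and still contain the answer, so the answer remains correct. At the end $\bar\xi\in X$. The characterization of the projection and Lemma \ref{lem:game}(b) give
\[
\norm{x^*-\bar\xi}^2\le\ip{v-\bar\xi}{x^*-\bar\xi}\le\frac{\delta^2}8+\frac\delta8\norm{x^*-\bar\xi}.
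\]
Hence $\norm{x^*-\bar\xi}\le\delta$, and Lemma \ref{lem:game}(c) gives $\norm{x^k-x^*}\ge7\delta\ge7/n$ for $k\le K$.
\end{proof}

\begin{remark}
On subspaces, a randomized method finds $X$ exactly with at most $m+n$ projections. It maintains a subspace $Z\subseteq X^\perp$, initially $\{0\}$, and projects Gaussian vectors of $Z^\perp$ onto $X_i$. A nonzero residual does not belong to $Z$ and is added to it. A zero residual shows almost surely that $Z^\perp\subseteq X_i$, and the method moves to the next set. For $m=n$ the gap with Theorem \ref{th:poly} is nearly quadratic. A gap of a similar kind is known for the number of bits exchanged when a distributed linear system is solved exactly \cite{VemWan}.
\end{remark}

\section{Randomized methods}

For randomized methods the game is replaced by a random linear system. The use of rotational invariance to bound the number of matrix-vector products follows Braverman et al.\ \cite{BraHaz}, who worked with Wishart matrices. We use an orthogonal matrix, because projection onto its graph costs exactly two products. The elimination step below is related to the Haar measure preserving maps of Neretin \cite{Ner}.

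\begin{lemma}\label{lem:haar}
Let $N$ be even and large, let $b\in\R^N$ be nonzero, and let $U$ be Haar distributed on $SO(N)$. Suppose that a procedure adaptively computes at most $N/2$ products of $U$ or $U^T$ with vectors. Let $A$ be the span of the vectors $a$ for which it has observed the pair $(a,Ua)$. With probability at least $3/4$,
\[
\dist\big((I-U)^{-1}b,\ A\big)\ge c\norm{b}.
\]
\end{lemma}

\begin{proof}
By (F2), $I-U$ is almost surely invertible. We may assume that there are exactly $N/2$ products, that $U$ is applied only to unit vectors in $A^\perp$, and that $U^T$ is applied only to unit vectors in $(UA)^\perp$, where $A$ is the current span. Given the past, the answer is then uniform on the unit sphere of $(UA)^\perp$ or of $A^\perp$, respectively.

Since $U$ is orthogonal, $\ip{a}{(I-U)a}=\frac12\norm{(I-U)a}^2$ for every $a$. It follows that $\R^N=(I-U)A\oplus A^\perp$. Let $R$ be the projection onto $A^\perp$ along $(I-U)A$. It is determined by the past. For any $z$ we have $R(I-U)z=(I-U)(z-a)$ with some $a\in A$, and this vector is orthogonal to $a$. Therefore
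\begin{equation}\label{eq:energy}
\ip{z}{R(I-U)z}=\tfrac12\norm{R(I-U)z}^2.
\end{equation}
For $z=(I-U)^{-1}b$ this gives $\dist(z,A)\ge\frac12\norm{Rb}$, because $Rb\perp A$. For $z\in A^\perp$ we have $Rz=z$, and \eqref{eq:energy} gives $\norm{RUz}=\norm{z}$. Thus $R$ maps $(UA)^\perp$ isometrically onto $A^\perp$.

It remains to bound $\hat b=Rb$ from below. Initially $\hat b=b$. Suppose that a product adds the unit vector $w\in A^\perp$ to $A$, and put $w'=RUw$ and $\alpha=\ip{w}{w'}$. Given the past, one of $w,w'$ is fixed and the other is uniform on the unit sphere of $A^\perp$, whose dimension is at least $N/2$. The vector
\[
\hat b^+=\hat b-\frac{\ip{\hat b}{w}}{1-\alpha}(w-w')
\]
is orthogonal to the new span and differs from $b$ by an element of its image under $I-U$. So it is the new value of $Rb$. Expanding its norm gives
\[
\norm{\hat b^+}^2=\norm{\hat b}^2\Big(1+\frac Y{1-\alpha}\Big),\qquad Y=\frac{2\ip{\hat b}{w}\ip{\hat b}{w'}}{\norm{\hat b}^2},
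\]
where $Y=0$ if $\hat b=0$. Given the past, $\E Y=0$, $\E Y^2\le8/N$ and $\E\alpha^2\le2/N$. By (F1), with probability at least $1-2Ne^{-N/256}$ all steps satisfy $|Y|,|\alpha|\le1/4$. For such steps, $\log(1+Y/(1-\alpha))\ge Y-3(Y^2+\alpha^2)$. Summing over the $N/2$ steps, we have
\[
\E\Big[\Big|\sum Y\Big|+3\sum(Y^2+\alpha^2)\Big]\le2+15.
\]
By Markov's inequality, the final vector satisfies $\norm{\hat b}^2\ge e^{-170}\norm{b}^2$ with probability at least $0.9-2Ne^{-N/256}\ge3/4$.
\end{proof}

\begin{theorem}\label{th:rand}
For every randomized projection method there are two closed convex sets in $\R^n$, whose intersection contains a unit ball centered at distance $4$ from $v=0$, such that the solution $x^*$ of \eqref{eq:bap} satisfies almost surely
\[
\liminf_{k\to\infty}\ \norm{x^k-x^*}^{1/k}\ \ge\ \exp\Big(-\frac{C\log n}n\Big).
\]
\end{theorem}

\begin{proof}
Let $N$ be the largest even integer with $2N+3\le n$. We use the sets \eqref{eq:sets} with $m=2$ and $d=2N$, and leave any remaining coordinates unconstrained. Below, $x^k$ and $x^*$ denote $x$-parts. By Fubini's theorem, it suffices to give one distribution on such pairs of sets for which the conclusion holds almost surely for each fixed seed.

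\emph{The random family.} Set $\delta=N^{-3}$, $M=84N^2$, $\Lambda=4M$ and $K=\lfloor N/12\rfloor$. Fix $b\in\R^N$ of norm $N^{-2}/2$. Let $U$ be Haar distributed on $SO(N)$, conditioned on $\norm{(I-U)^{-1}}\le N^2$. By (F2), this condition has probability at least $1-1/N$. For $\xi=(a,a')\in\R^N\times\R^N$ define
\[
h_1(\xi)=\max\big\{\psi(\xi)+M\norm{Ua-a'},\ \Lambda(\norm{\xi}-2)\big\},\qquad h_2(\xi)=\psi(\xi)+M\norm{a-a'-b}.
\]
This family is admissible. The first term of the maximum is the larger one when $\norm{\xi}\le2$. It is at most $2M\norm{\xi}$, so the second term is the larger one when $\norm{\xi}\ge4$.

Let $\bar a=(I-U)^{-1}b$ and $\bar\xi=(\bar a,U\bar a)\in B(0;1)$. The quantity $\sigma(\xi)=\norm{Ua-a'}+\norm{a-a'-b}$ vanishes at $\bar\xi$. It also satisfies $\norm{a-\bar a}\le N^2\sigma(\xi)$, and hence $\norm{\xi-\bar\xi}\le3N^2\sigma(\xi)$. So the left side of \eqref{eq:center} is at least $-6\delta+M\delta/(12N^2)=\delta$, and $h$ is centered at $\bar\xi$. We apply the construction of Section \ref{sec:nest} with families $h^s$ given by independent copies $U_0,U_1,\dots$ of $U$.

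\emph{One call reveals at most four products.} Fix $U_0,\dots,U_{s-1}$, and thus the data of stage $s$. The function $f_2^{s+1}$ is then known. Let $S$, $S'$ and $S''$ be the sets \eqref{eq:sets} with index $1$ defined by $f_1^{s+1}$, by $q_1^s[h^s]$ and by $f_1^s[h^\circ]$, where $h_i^\circ=\Lambda(\norm{\xi}-2)_+$. The set $S$ coincides with $S'$ over $\norm{\xi}<5$, by Lemma \ref{lem:nest}(a), and with $S''$ over $\norm{\xi}>4$. Hence the projection onto $S$ equals the projection onto $S'$ if the latter has $\norm{\xi}<5$. Otherwise it has $\norm{\xi}\ge5$ and equals the projection onto $S''$, which does not depend on $U_s$.

Let $P(a,a')=\frac12(a+U_s^Ta',\,U_sa+a')$ be the projector onto the graph of $U_s$. Since $\norm{U_sa-a'}=\sqrt2\norm{(I-P)\xi}$, the function $h_1^s$ is a known nondecreasing function of $\norm{P\xi}$ and $\norm{(I-P)\xi}$. Let $\zeta$ be the local coordinate of the $x$-part of the query, let $y=y_1^s$, and let
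\[
L=\Span\{P\zeta,\ Py,\ (I-P)\zeta,\ (I-P)y\}.
\]
Projecting $\xi$ onto $L$ preserves $\ip{y}{\xi}$ and increases none of $\norm{P\xi}$, $\norm{(I-P)\xi}$ and $\norm{\xi-\zeta}$. So the projection onto $S'$ has $\xi\in L$, and it is determined by $P\zeta$ and $Py$. These two vectors cost four products with $U_s$ or $U_s^T$.

\emph{The length of a stage.} Let $k_s$ be the first $k$ at which the base point of call $k$, or the output $x^k$, lies in $D_s$. We have $f=f^s$ outside the closed set $D_s$. Thus a call has its base point outside $D_s$ for $f$ if and only if it does for $f^s$, and then the two answers agree. It follows that $k_s$ and all answers before call $k_s$ are determined by $U_0,\dots,U_{s-1}$.

Suppose that $k_s<\infty$, and consider the calls $k_s,\dots,k_s+K-1$ of the run on $f^{s+1}$. We simulate each of them with four products. We spend two more to put into $A$ the $a$-parts of the local coordinates of the base point and of the output. This makes at most $N/2$ products. By Lemma \ref{lem:haar}, with conditional probability at least $3/4-1/N\ge1/2$, all these local coordinates are at distance at least $c\norm{b}\ge8\delta$ from $\bar\xi^s$. By Lemma \ref{lem:nest}(b), the points then lie outside $D_{s+1}$. Therefore
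\[
\Pr\big[k_{s+1}\ge k_s+K\ \big|\ U_0,\dots,U_{s-1}\big]\ge\tfrac12,
\]
and this is trivially true when $k_s=\infty$.

The sequence $k_s$ is nondecreasing. The strong law for bounded martingale differences gives $\liminf_sk_s/s\ge K/2$ almost surely. So for all large $k$ the index $s=\lceil3k/K\rceil$ satisfies $k_s>k$. Then $x^k\notin D_s\supseteq B(z^s;5\rho_s)$, whereas $x^*\in B(z^s;2\rho_s)$. Hence $\norm{x^k-x^*}\ge3\theta^{s+2}$, and the lower limit is at least $\theta^{3/K}$. Finally, $\theta\ge n^{-C}$ and $K\ge cn$.
\end{proof}

Adding copies of $\R^n$ extends Theorem \ref{th:rand} to every $m\ge2$. It applies in particular to the random and the restarted accelerated Dykstra algorithms of \cite{NecFer}.

\section{A method with a matching rate}

We finally show that Theorem \ref{th:bap}, and Theorem \ref{th:rand} for bounded $m$, are sharp up to their logarithms. We use an exact penalty built from distances, a standard device for \eqref{eq:main}; see e.g.\ \cite{KunBac}. Arrange the subsets of $[m]$ of size $\bar m$ in a cycle, and let $W$ be the first one. If $m\le n$, there is only one such subset. Put $\epsilon_s=\exp(-2^s)$.

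\begin{quote}
\textbf{Working set method.} For $s=1,2,\dots$ do:
\begin{enumerate}
\item Apply $5n2^s$ steps of the center of gravity method on $B(0;s)$ to
\[
F_s(x)=g(x)+s\max_{i\in W}\dist(x,X_i),
\]
and make the result $\hat x^s$ the current output.
\item If $\max_{i\in[m]}\dist(\hat x^s,X_i)>\epsilon_s$, replace $W$ by the next subset.
\end{enumerate}
\end{quote}

\begin{theorem}\label{th:upper}
Assume \eqref{eq:kkt}, which holds under Slater's condition and under bounded linear regularity. Then the output of the working set method after $k$ projections satisfies
\[
\norm{x^k-x^*}\le\exp\Big(-\frac k{63\,n\bar m}\Big)
\]
for all $k$ larger than a threshold that depends on the problem.
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem for cones, we may assume that $y_i^*=0$ outside a set $W^*$ of size $\bar m$. For every $x$ we have $\ip{y_i^*}{x-x^*}\le\norm{y_i^*}\dist(x,X_i)$. With strong convexity, this gives for $s\ge\sum_i\norm{y_i^*}$
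\begin{equation}\label{eq:pen}
g(x)+s\max_{i\in W^*}\dist(x,X_i)\ge g(x^*)+\tfrac12\norm{x-x^*}^2\qquad\forall x.
\end{equation}
On $B(0;s)$ the function $|F_s|$ is bounded by a quadratic polynomial in $s$, and $(1-1/e)^5<e^{-2.2}$. So for large $s$ and every $W$, (F3) gives $F_s(\hat x^s)\le g(x^*)+\epsilon_s^2/2$.

If $W=W^*$ at such a stage, then \eqref{eq:pen} gives $\norm{\hat x^s-x^*}\le\epsilon_s$, and $W$ is never replaced again. Since the subsets are visited cyclically, there are only finitely many replacements. After the last one, \eqref{eq:pen} gives $\norm{\hat x^s-x^*}^2\le\epsilon_s^2+2s\epsilon_s$, and hence $\norm{\hat x^s-x^*}\le\exp(-2^s/3)$ for large $s$.

A value and a subgradient of $F_s$ cost $\bar m$ projections. The first $s+1$ stages therefore use at most $20n\bar m2^s+m(s+1)$ projections, which is at most $21n\bar m2^s$ for large $s$. As long as $\hat x^s$ is the output, we thus have $2^s/3\ge k/(63n\bar m)$.
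\end{proof}

\end{document}
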